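# Normality of Right-Invariant Optimal Control Problems with a Transverse Complex Structure

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a right-invariant system with quadratic cost on a matrix Lie group, optimal controls are known to satisfy a quadratic matrix differential equation if the control directions and their first brackets span the Lie algebra. We reach the same conclusion when these brackets span only a part of the algebra, provided that the system is holomorphic transversally to that part. No bound on the step is needed. The result covers all systems with complex controls on complex matrix groups, with arbitrary drift, and the $n$-level ladder systems on $SU(n)$. The method also applies to systems whose control directions lie in abelian ideals, and to driftless band systems on $SO(n)$ with fixed endpoints. In all these cases, every optimal control is normal and real analytic.

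**Key Words.** Bilinear systems, Lie groups, necessary conditions, abnormal minimizers, nilpotent approximation.

## 1. Introduction

The maximum principle yields a differential equation for an optimal control when the multiplier of the cost can be taken to be nonzero. For right-invariant systems, Baillieul showed that this is possible if the control directions and their first brackets span the Lie algebra, and he derived the resulting Euler–Lagrange equation (Ref. 1, Theorems 3.3 and 3.4; the former is credited there to Krener). Our aim is to obtain this equation for systems in which brackets of arbitrary length are needed.

Some hypothesis is indispensable. Minimizers which are not normal were found by Montgomery (Ref. 2), and on Lie groups by Liu and Sussmann (Ref. 3). It has recently been shown that they need not be smooth, even on nilpotent groups (Refs. 4 and 5). For the general regularity now known, which is of Besov type, see Ref. 6.

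The closest positive result is due to Agrachev and Sarychev (Ref. 7). They use the Goh condition to prove normality for medium-fat distributions, which have step at most three. Normality is also known for Carnot groups of step three (Ref. 8), and for generic vector fields with sufficiently many controls (Ref. 9); the latter result does not decide the question for a given invariant system. Higher-order Goh conditions in corank one are obtained in Ref. 10. For $n$-level quantum systems, the question was raised and partly answered by Boscain and Charlot (Ref. 11).

We make no attempt to exclude abnormal multipliers, and the systems treated below may have many of them. Instead, we construct enough exact variations of the control to produce a normal multiplier.

Let $G\subset GL(n,\mathbb R)$ be a connected matrix Lie group with Lie algebra $\mathfrak g$. Let $h_0\subset\mathfrak g$ be a subspace, let $A\in\mathfrak g$, and consider

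$$\dot X(t)=(A+U(t))X(t),\qquad X(0)=I,\qquad U\in L^2([0,T],h_0).\tag{1}$$

We use the inner product $\langle X,Y\rangle=\operatorname{tr}(X\,{}^tY)$. Complex matrix groups are regarded as real ones.

**Optimization Problem.** Let $\tilde Q$ be a symmetric positive-definite operator on $h_0$. Let $X_1\in G$, and let $K\subset G$ be a Lie subgroup with Lie algebra $\mathfrak k$. Among the controls for which $X(T)\in X_1K$, minimize

$$\eta=\tfrac12\int_0^T\langle U(t),\tilde QU(t)\rangle\,dt.\tag{2}$$

The problem of Ref. 1 is the case $K=\{I\}$. An optimal control $U^0$, with trajectory $X_0$, is called *normal* if there is an $M\in\mathfrak g$, orthogonal to $\mathfrak k$, such that

$$\langle\tilde QU^0(t),B\rangle=\langle M,X_0(t)^{-1}BX_0(t)\rangle\qquad\text{for all }B\in h_0\text{ and almost all }t.\tag{3}$$

The existence of such a multiplier is all that the derivation of the Euler–Lagrange equation requires.

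Put $h_1=h_0+[h_0,h_0]$, and let $\mathfrak g_{\mathbb C}=\mathfrak g\oplus i\mathfrak g$ be the complexification. Our main result, Theorem 4.1, says that every optimal control is normal under either of the following conditions.

**Condition (H).** There is a complex subspace $\mathfrak q\subset\mathfrak g_{\mathbb C}$ such that:

(H1) $D=h_0+\mathfrak q$ is a complex subspace;

(H2) $[\mathfrak q,D]\subset D$ and $[\mathfrak q,A]\subset D$;

(H3) $\mathfrak g\cap\mathfrak q\subset h_1+[A+U,h_1]$ for every $U\in h_0$, where $U=0$ is exempted if $A=0$.

**Condition (Ab).** The space $h_0$ has a basis each of whose elements lies in an abelian ideal of $\mathfrak g$.

**Remark 1.1.** With $\mathfrak q=\mathfrak g_{\mathbb C}$, (H1) and (H2) are automatic. Then (H3) follows from Baillieul's hypothesis $h_1=\mathfrak g$, and for $A=0$ it is the medium-fat condition. At the other extreme, $\mathfrak g\cap\mathfrak q=0$, no spanning condition is imposed at all. In the intermediate examples of Section 4, $\mathfrak g\cap\mathfrak q$ is the isotropy algebra of a complex homogeneous space on which the system is holomorphic.

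**Remark 1.2.** None of the three requirements in (H) can be dropped. For any system, including that of Ref. 3, the choices $\mathfrak q=0$, $\mathfrak q=h_0+ih_0$, and $\mathfrak q=\mathfrak g_{\mathbb C}$ satisfy all of them except possibly (H1), (H2), and (H3), respectively.

Section 2 attaches a nilpotent system to each side of each instant of time. Section 3 shows that a controllability property of these systems implies normality. Section 4 verifies this property and gives examples. Graded approximation along a trajectory is a standard tool in local controllability (Ref. 12). Lemma 2.1(i) adapts Krener's accessibility argument (Ref. 13), and Step 4 of Lemma 4.2 uses the needle variations which underlie the Goh condition.

## 2. Nilpotent Approximation

Fix a control $U^0$ with trajectory $X_0$. Put $\Omega=A+U^0$ and $\Gamma_tC=X_0(t)^{-1}CX_0(t)$, so that

$$(d/dt)\Gamma_tC=\Gamma_t[C,\Omega(t)].\tag{4}$$

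The trajectory of $U^0+V$ is $X_0Y$, where $\dot Y=(\Gamma_tV(t))Y$ and $Y(0)=I$. We write

$$E(V)=Y(T),\qquad LV=\int_0^T\Gamma_tV(t)\,dt.$$

We shall use the Magnus expansion (Ref. 14). If $\dot y=a(t)y$ and $y(0)$ is the identity, then

$$\log y(T)=\sum_{k\ge1}\omega_k(a),\qquad\omega_1(a)=\int_0^Ta\,dt.\tag{5}$$

Here $\omega_k(a)$ is a linear combination, with universal coefficients, of integrals of brackets of length $k$ in $a(t_1),\dots,a(t_k)$. The series converges if $a$ is small in $L^1$, and it terminates in a nilpotent algebra.

Fix $t_0\in[0,T]$ and one side of $t_0$ in $[0,T]$. A *lateral interval* is an interval $(t_0,t_0+\delta)$ or $(t_0-\delta,t_0)$, according to the side chosen. For such an interval $J$ and a finite-dimensional space $F$, let $\mathcal U(J,F)$ be the space of $F$-valued $L^2$ functions which vanish outside a compact subinterval of $J$. Each such function vanishes on some shorter lateral interval.

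Let $\mathfrak m$ be a real or complex nilpotent Lie algebra, and let $b(t):F\to\mathfrak m$ be linear maps with $L^2$ coefficients. In the simply connected group $\exp\mathfrak m$, with identity $e$, let $E_b(v)$ be the endpoint of

$$\dot y=(b(t)v(t))y,\qquad y(0)=e.$$

If $v\in\mathcal U(J,F)$ vanishes on a lateral interval $J'$ and $w\in\mathcal U(J',F)$, then

$$E_b(v+w)=E_b(v)E_b(w).\tag{6}$$

This is the formula on the right of $t_0$. On the left, (6) and the products derived from it are to be read in reverse order.

The spaces $\{\int bv\,dt:v\in\mathcal U(J,F)\}$ decrease with $J$. They are therefore all equal to one space $S$ when $J$ is short enough. We call such intervals *stable*, and we call $S$ the *stable space*. Let $\mathfrak s$ be the subalgebra generated by $S$, and put $\Sigma=\exp\mathfrak s$.

On a stable interval, $b(t)F\subset S$ almost everywhere, so $E_b$ maps $\mathcal U(J,F)$ into $\Sigma$. By (5), $\log E_b$ is polynomial on each finite-dimensional subspace, and

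$$\log E_b(v)\equiv\int bv\,dt\pmod{[\mathfrak s,\mathfrak s]}.\tag{7}$$

A point of $\Sigma$ is *regularly attained on $J$* if, for some finite-dimensional subspace $\mathcal P\subset\mathcal U(J,F)$, it is the image of a point at which $E_b:\mathcal P\to\Sigma$ is a submersion.

**Lemma 2.1.** Let $J$ be stable. Then:

(i) some point of $\Sigma$ is regularly attained on $J$;

(ii) if $E_b(\mathcal U(J',F))$ is dense in $\Sigma$ for every lateral interval $J'\subset J$, every point of $\Sigma$ is regularly attained on $J$;

(iii) if $F$, $\mathfrak m$, and $b$ are complex, then $E_b(\mathcal U(J,F))=\Sigma$.

**Proof.** (i) Choose $\mathcal P$ and $v\in\mathcal P$ so that the rank of $E_b|_{\mathcal P}$ at $v$ is as large as possible. The rank is constant near $v$, so a neighborhood of $v$ is mapped onto a submanifold $\mathcal Z$ of that dimension.

Let $J'$ be a lateral interval on which all elements of $\mathcal P$ vanish. For $v'\in\mathcal P$ near $v$ and $w\in\mathcal U(J',F)$, (6) shows that the velocity of $E_b(v'+sw)$ at $s=0$ is the left translate of $\int bw\,dt$. By maximality of the rank, this vector is tangent to $\mathcal Z$. Hence the left-invariant fields defined by $S$ are tangent to $\mathcal Z$, and so are their brackets. It follows that $\dim\mathcal Z=\dim\mathfrak s$.

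(ii) Keep $\mathcal P$ and $J'$ as above. The images of the points of $\mathcal P$ at which $E_b$ is a submersion form a nonempty open set $O$. Given $y\in\Sigma$, choose $w\in\mathcal U(J',F)$ with $E_b(w)\in O^{-1}y$, and apply (6).

(iii) Carry out (i) over $\mathbb C$. Then $\log E_b:\mathcal P\to\mathfrak s$ is a dominant complex polynomial map. By Chevalley's theorem, its image contains a nonempty Zariski open set, and is therefore dense. The same holds on every shorter lateral interval, so (ii) applies. ∎

**Lemma 2.2.** Let $F$, $\mathfrak m$, and $b$ be complex, and let $J$ be stable. Let $\ell:L^2([0,T],F)\to\mathbb R^d$ be bounded and real linear. For each $z\in[\mathfrak s,\mathfrak s]$, there is a $v\in\mathcal U(J,F)$ with

$$E_b(v)=\exp z,\qquad\ell(v)=0.$$

**Proof.** Write $\ell(v)=\operatorname{Re}\int g(t)v(t)\,dt$, where $g(t):F\to\mathbb C^d$ is complex linear. Consider the system $(b,g)$ in $\mathfrak m\oplus\mathbb C^d$, with $\mathbb C^d$ central, and shorten $J$ until it is stable for this system. The new stable space projects onto $S$, so the subalgebra it generates contains $(z,0)$. Apply Lemma 2.1(iii). ∎

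We return to (1). Let $J$ be stable for $L$, and put

$$W=L\,\mathcal U(J,h_0)=\operatorname{span}\{\Gamma_th_0:t\in J\}.$$

Define

$$W_0=0,\qquad W_1=W,\qquad W_{k+1}=W_k+[W,W_k],\qquad\mathfrak n_k=W_k/W_{k-1}.$$

Since $[W_j,W_k]\subset W_{j+k}$, the sum $\mathfrak n=\bigoplus_{k\ge1}\mathfrak n_k$ is a graded nilpotent Lie algebra generated by $\mathfrak n_1=W$. For $V\in\mathcal U(J,h_0)$, let $\hat E(V)\in\exp\mathfrak n$ be the endpoint $E_b(V)$ for $b(t)=\Gamma_t:h_0\to\mathfrak n_1$. Maps such as this $b$, defined for $t\in J$, are extended by zero.

**Definition 2.1.** The chosen side of $t_0$ is *flexible* if, for every bounded linear functional $\ell$ on $L^2([0,T],h_0)$ and every sufficiently short lateral interval $J$, the closure of

$$\{(\hat E(V),\ell(V)):V\in\mathcal U(J,h_0)\}$$

contains $\exp[\mathfrak n,\mathfrak n]\times\{0\}$.

The next lemma turns this approximate property of $\hat E$ into an exact property of $E$.

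**Lemma 2.3.** Let the chosen side be flexible, and let $\ell$ be a bounded linear functional. There is a stable lateral interval $J$ with the following property. For each $V^0\in\mathcal U(J,h_0)$, there is a continuous curve $V(\epsilon)$ in a finite-dimensional subspace of $\mathcal U(J,h_0)$, defined for small $\epsilon$ of both signs, such that

$$E(\epsilon V(\epsilon))=\exp(\epsilon LV^0),\qquad\ell(V(0))=\ell(V^0).$$

**Proof.** The pair $(\hat E,\ell)$ is the endpoint map of a nilpotent system in $\mathfrak n\oplus\mathbb R$. Choose $J$ stable for this system, and let $\tilde\Sigma$ be the corresponding group. Its commutator subgroup is $\exp[\mathfrak n,\mathfrak n]\times\{0\}$.

Let $J'\subset J$ be lateral. By (7), every element of $\tilde\Sigma$ has the form $(\hat E(V)\exp z,\ell(V))$, with $V\in\mathcal U(J',h_0)$ and $z\in[\mathfrak n,\mathfrak n]$. Flexibility and (6) then show that the points attained on $J'$ are dense in $\tilde\Sigma$.

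Put $w=LV^0$. By Lemma 2.1(ii), the point $(\exp w,\ell(V^0))$ is regularly attained on $J$, say at $V^1\in\mathcal P$. Since $\tilde\Sigma$ projects onto $\exp\mathfrak n$, the map $\hat E|_{\mathcal P}$ is a submersion at $V^1$.

Choose a complement $R_j$ of $W_{j-1}$ in $W_j$ and identify it with $\mathfrak n_j$. Let $p_j$ be the projections of $\bigoplus R_j$ onto its summands. For $V\in\mathcal P$, we have $\omega_k(\Gamma V)\in W_k$, so $p_j\omega_k(\Gamma V)=0$ when $k<j$. Thus

$$\Phi(\epsilon,V)=\sum_j\epsilon^{-j}p_j\log E(\epsilon V)=\sum_j\sum_{k\ge j}\epsilon^{k-j}p_j\omega_k(\Gamma V)$$

is analytic near $(0,V^1)$. Because the coefficients in (5) are universal,

$$\Phi(0,V)=\sum_jp_j\omega_j(\Gamma V)=\log\hat E(V).$$

The implicit function theorem gives a curve with $V(0)=V^1$ and $\Phi(\epsilon,V(\epsilon))=w$. As $w\in R_1$, this says that $\log E(\epsilon V(\epsilon))=\epsilon w$. ∎

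## 3. Multiplier Rule

We first obtain a multiplier near a single instant. The form of the cost plays no role at this stage.

**Theorem 3.1.** Let $\eta$ be a functional on $L^2([0,T],h_0)$ which is Fréchet differentiable at $U^0$. Suppose that $U^0$ minimizes $\eta$ locally among the controls having the same endpoint, and that each side of $t_0$ in $[0,T]$ is flexible. Then there are an interval $J$, which is a neighborhood of $t_0$ in $[0,T]$, and an $M\in\mathfrak g$ such that

$$d\eta(U^0)V=\langle M,LV\rangle\qquad\text{for all }V\text{ vanishing outside }J.\tag{8}$$

**Proof.** Put $\ell=d\eta(U^0)$, and let $J_-$ and $J_+$ be the intervals given by Lemma 2.3 on the two sides. If $t_0$ is $0$ or $T$, omit one of them.

Let $V^0_\pm\in\mathcal U(J_\pm,h_0)$ satisfy $LV^0_-+LV^0_+=0$, and let $V_\pm(\epsilon)$ be the corresponding curves. Then

$$E(\epsilon V_-(\epsilon)+\epsilon V_+(\epsilon))=\exp(\epsilon LV^0_+)\exp(\epsilon LV^0_-)=I.$$

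The perturbed control therefore has the same endpoint as $U^0$. Its cost is

$$\eta(U^0)+\epsilon\,\ell(V^0_-+V^0_+)+o(\epsilon),$$

and $\epsilon$ may have either sign. Hence $\ell(V^0_-+V^0_+)=0$.

On $\mathcal U(J_-,h_0)+\mathcal U(J_+,h_0)$, the functional $\ell$ thus vanishes on the kernel of $L$. This gives (8) on that space. By density, (8) holds with $J=J_-\cup\{t_0\}\cup J_+$. ∎

**Lemma 3.1.** Let $\eta$ be the cost (2), and suppose that (8) holds near every $t_0\in[0,T]$. Then $U^0$ is real analytic on $[0,T]$, after modification on a null set, and (3) holds on $[0,T]$ with a single $M\in\mathfrak g$.

**Proof.** For this cost, (8) is the identity (3) on $J$. It expresses $U^0(t)$ as an analytic function of $X_0(t)$. Substituting in (1), we see that $X_0$ solves an analytic differential equation on $J$. Hence $X_0$ and $U^0$ are analytic near each point of $[0,T]$. Both sides of (3) are now analytic on $[0,T]$, so the identity extends from any one interval $J$ to all of $[0,T]$. ∎

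**Theorem 3.2.** Let $U^0$ solve the optimization problem, and suppose that each side of every $t_0\in[0,T]$ is flexible. Then $U^0$ is normal and real analytic.

**Proof.** By Theorem 3.1 and Lemma 3.1, it remains only to arrange that $M\perp\mathfrak k$. Apply Lemma 2.3 on the right of $t_0=0$, with $\ell=d\eta(U^0)$. Since $X_0$ is analytic, $W$ contains $\Gamma_th_0$ for all $t\in[0,T]$. So (3) depends only on the restriction of $\langle M,\cdot\rangle$ to $W$.

Let $w=LV^0\in W\cap\mathfrak k$. The control $U^0+\epsilon V(\epsilon)$ ends at $X_0(T)\exp(\epsilon w)\in X_1K$. Consequently,

$$\langle M,w\rangle=\ell(V^0)=0.$$

The restriction of $\langle M,\cdot\rangle$ to $W$ therefore has an extension to $\mathfrak g$ which vanishes on $\mathfrak k$. ∎

## 4. Euler–Lagrange Equation

We now verify flexibility. In the next two lemmas, $U^0$ need not be optimal. We fix $t_0$, a side, and a functional $\ell$.

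**Lemma 4.1.** Under (Ab), every side is flexible.

**Proof.** Let $B_1,\dots,B_m$ be the given basis. For each $j$, let $S_j\subset\mathfrak n_1\oplus\mathbb R$ be the stable space of $(L,\ell)$ on controls with values in $\mathbb RB_j$.

All the matrices $\Gamma_tB_j$ lie in one abelian ideal, so they commute. For a control $V$ with values in $\mathbb RB_j$, we therefore have $\hat E(V)=\exp LV$. Hence every element of the subgroup $\exp S_j$ is attained by $(\hat E,\ell)$ on every short lateral interval. By (6), so is every finite product of such elements. These products form the connected group whose algebra is generated by $\sum S_j$, and this group contains $\exp[\mathfrak n,\mathfrak n]\times\{0\}$. ∎

**Lemma 4.2.** Assume (H1) and (H2), and suppose that the inclusion in (H3) holds with $U=U^0(t)$ for almost all $t$. Then every side is flexible.

**Proof.** Extend $\Gamma_t$ complex linearly to $\mathfrak g_{\mathbb C}$, and repeat the construction of Section 2 with $D$ in place of $h_0$. This gives complex subspaces $W'=W'_1\subset W'_2\subset\cdots$, a complex graded algebra $\mathfrak n'$, and an endpoint map $\hat E'$. Let $J$ be any lateral interval which is stable for the finitely many systems appearing below.

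The inclusions $W_k\subset W'_k$ induce a graded homomorphism $\phi:\mathfrak n\to\mathfrak n'$ of real Lie algebras. We use the same letter for the homomorphism of groups. By (H2),

$$[\Gamma_t\mathfrak q,\Gamma_tD]=0\quad\text{in }\mathfrak n',\qquad t\in J,\tag{9}$$

because the corresponding brackets in $\mathfrak g_{\mathbb C}$ lie in $W'$.

*Step 1. For each $z'\in[\mathfrak n',\mathfrak n']$, there is a $V\in\mathcal U(J,h_0)$ with $\phi(\hat E(V))=\exp z'$ and $\ell(V)=0$.*

Choose real linear maps $\pi:D\to h_0$ and $\pi':D\to\mathfrak q$ whose sum is the identity of $D$. Given a $D$-valued control $Z$, define $\xi(t)\in\mathfrak q$ and $V(t)\in h_0$ by

$$\dot\xi=\pi'(Z-[\xi,\Omega]),\qquad V=\pi(Z-[\xi,\Omega]),\tag{10}$$

with $\xi(0)=0$. This makes sense by (H2). From (4), we get

$$(d/dt)(\Gamma_t\xi)=\Gamma_t(Z-V).\tag{11}$$

The map $Z\mapsto(\xi(T),\ell(V))$ is real linear, and it is bounded on $L^2$ by Gronwall's inequality. By Lemma 2.2, there is a $Z\in\mathcal U(J,D)$ with

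$$\hat E'(Z)=\exp z',\qquad\xi(T)=0,\qquad\ell(V)=0.$$

Before and after a compact interval supporting $Z$, the equation for $\xi$ is homogeneous. So $\xi$ and $V$ vanish there, and $V\in\mathcal U(J,h_0)$.

Let $y(t)\in\exp\mathfrak n$ be the trajectory of $V$, and put $q(t)=\exp(\Gamma_t\xi(t))\in\exp\mathfrak n'$. By (9) and (11),

$$\dot q\,q^{-1}=\Gamma_t(Z-V),\qquad\operatorname{Ad}_q\Gamma_tV=\Gamma_tV.$$

Hence $q(t)\phi(y(t))$ is the trajectory of $Z$. Since $q(T)=e$, we obtain $\phi(\hat E(V))=\hat E'(Z)$, as required.

*Step 2. Let $H_2=\operatorname{span}\{\Gamma_t[h_0,h_0]:t\in J\}$. Then*

$$\ker\phi\subset(W+H_2)/W\subset\mathfrak n_2.\tag{12}$$

Let $s,t\in J$. Solving (10) with $Z=0$ and an arbitrary value of $\xi(t)$, we see from (11) that $\Gamma_t\mathfrak q\subset W+\Gamma_s\mathfrak q$. Thus $W'=W+\Gamma_s\mathfrak q$.

By Step 1, $\phi$ is onto in every degree $k\ge2$; that is, $W'_k=W_k+W'_{k-1}$. By induction, $W'_k=W_k+\Gamma_s\mathfrak q$, and so

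$$\mathfrak g\cap W'_k=W_k+\Gamma_s(\mathfrak g\cap\mathfrak q),\qquad k\ge1.\tag{13}$$

For $C\in h_1$, the curve $\Gamma_tC$ lies in $W+H_2$ throughout $J$, and so does its derivative (4). By (H3), we may therefore choose $s\in J$ such that

$$\Gamma_s(\mathfrak g\cap\mathfrak q)\subset W+H_2\subset W_2.$$

The kernel of $\phi$ in degree $k$ is $(W_k\cap W'_{k-1})/W_{k-1}$. It is zero for $k=1$. By (13), it is zero for $k\ge3$ and is contained in $(W+H_2)/W$ for $k=2$. This proves (12).

*Step 3. Define $\beta(t):\Lambda^2h_0\to\mathfrak n_2$ by $\beta(t)(B\wedge B')=[\Gamma_tB,\Gamma_tB']$. For each $f\in\ker\phi$, there is a $c\in\mathcal U(J,\Lambda^2h_0)$ with $E_\beta(c)=\exp f$.*

By (9), the same formula defines complex linear maps

$$\beta'(t):\Lambda^2_{\mathbb C}(D/\mathfrak q)\to\mathfrak n'_2.$$

Since $h_0$ maps onto $D/\mathfrak q$, the natural real linear map $\rho:\Lambda^2h_0\to\Lambda^2_{\mathbb C}(D/\mathfrak q)$ is onto. We have $\phi\beta=\beta'\rho$. Let $\sigma$ be a real linear right inverse of $\rho$.

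By (12), there is a $c_0\in\mathcal U(J,\Lambda^2h_0)$ with $\int\beta c_0\,dt=f$. Then $\int\beta'\rho c_0\,dt=\phi f=0$. By (7), $E_{\beta'}(\rho c_0)$ lies in the commutator subgroup of the group attached to $\beta'$. Apply Lemma 2.2 to $\beta'$, on a lateral interval where $c_0$ vanishes. It gives a control $c'$ with

$$E_{\beta'}(c')=E_{\beta'}(\rho c_0)^{-1},\qquad\int\beta\sigma c'\,dt=0.$$

For $c=c_0+\sigma c'$, (6) gives $\phi(E_\beta(c))=e$. Hence $\log E_\beta(c)\in\ker\phi\subset\mathfrak n_2$. By (5), the $\mathfrak n_2$-component of this logarithm is $\int\beta c\,dt=f$. So $E_\beta(c)=\exp f$.

*Step 4. For $c\in\mathcal U(J,\Lambda^2h_0)$, the point $(E_\beta(c),0)$ is a limit of points $(\hat E(V),\ell(V))$ with $V\in\mathcal U(J,h_0)$.*

Write $\ell(V)=\int\langle g,V\rangle\,dt$. Approximating $\beta c$ in $L^1$ by step functions, we see that $E_\beta(c)$ is a limit of products

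$$\exp(\beta(s_p)c_p)\cdots\exp(\beta(s_1)c_1),$$

where $c_j\in\Lambda^2h_0$ and $s_1<\dots<s_p$ are Lebesgue points of $g$ in $J$. It suffices to approximate each factor by controls concentrated near $s_j$.

Consider one factor $\exp(\beta(s)c_*)$. The element $\beta(s)c_*$ belongs to the subalgebra of $\mathfrak n$ generated by $\Gamma_sh_0$. By Chow's theorem,

$$\exp(\beta(s)c_*)=\exp(\Gamma_sa_r)\cdots\exp(\Gamma_sa_1)\qquad\text{for some }a_1,\dots,a_r\in h_0.$$

Comparison of the components of degree one gives $\sum a_j=0$. Let $V_\tau$ equal $a_j/\tau$ on $[s+(j-1)\tau,s+j\tau)$, for $j=1,\dots,r$, and zero elsewhere. As $\tau\to0$,

$$\hat E(V_\tau)\to\exp(\beta(s)c_*),\qquad\ell(V_\tau)\to\Big\langle g(s),\sum a_j\Big\rangle=0.$$

This proves Step 4.

To finish, let $z\in[\mathfrak n,\mathfrak n]$. Step 1 gives a control $V$ with $\ell(V)=0$ and $\phi(\hat E(V))=\phi(\exp z)$. Thus $\exp z=\hat E(V)\exp f$ for some $f\in\ker\phi$. Apply Steps 3 and 4 on a lateral interval where $V$ vanishes, and use (6). The resulting controls approximate $(\exp z,0)$. ∎

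Let $\Pi$ and $\Pi_0$ be the orthogonal projections of $\mathfrak{gl}(n,\mathbb R)$ onto $\mathfrak g$ and $h_0$.

**Theorem 4.1.** Suppose that (1) satisfies (H) or (Ab). Let $T$, $\tilde Q$, $K$, and $X_1$ be arbitrary, and let $U^0$ be any optimal control. Then:

(i) $U^0$ is normal and real analytic on $[0,T]$;

(ii) there is an analytic curve $P(t)\in\mathfrak g$ such that

$$\tilde QU^0=\Pi_0P,\qquad\dot P=\Pi\,[P,\ {}^tA+{}^tU^0].\tag{14}$$

**Proof.** If $A=0$, reparametrization and the Cauchy–Schwarz inequality show that $\langle U^0,\tilde QU^0\rangle$ is constant almost everywhere. In that case, either $U^0=0$ and we take $M=0$, or $U^0(t)\ne0$ almost everywhere. Apart from the trivial case, Lemma 4.1 or Lemma 4.2 therefore applies, and Theorem 3.2 gives (i).

Define $P(t)\in\mathfrak g$ by $\langle P(t),C\rangle=\langle M,\Gamma_tC\rangle$ for all $C\in\mathfrak g$. The first equation in (14) is (3). By (4),

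$$\langle\dot P,C\rangle=\langle P,[C,\Omega]\rangle=\langle[P,{}^t\Omega],C\rangle,$$

which is the second. ∎

If $\mathfrak g$ is closed under transposition, $\Pi$ may be omitted, and (14) is the Euler–Lagrange equation (15) of Ref. 1.

**Example 4.1.** Let $\mathfrak g$ be a complex Lie algebra, with complex structure $j$, and let $h_0$ be any complex subspace. Put

$$\mathfrak q=\{C+i\,jC:C\in\mathfrak g\}.$$

This is a complex ideal of $\mathfrak g_{\mathbb C}$, and $\mathfrak g\cap\mathfrak q=0$. For $B\in h_0$, we have $iB=jB+i(B+i\,jB)\in h_0+\mathfrak q$. So (H) holds for every drift $A$.

Thus all optimal controls of a system with complex controls on a complex matrix group are normal. The operator $\tilde Q$ need not be Hermitian. In particular, this holds for complex Carnot groups of any rank and step, in contrast with the real groups of Ref. 5.

**Example 4.2.** Let $G=SU(n)$ and $d\ge1$. Let $h_0$ consist of the skew-Hermitian matrices with $U_{jk}=0$ unless $0<|j-k|\le d$. Let $A$ be the sum of a diagonal element of $su(n)$ and an element of $h_0$.

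Take for $\mathfrak q$ the upper triangular matrices in $\mathfrak g_{\mathbb C}=sl(n,\mathbb C)$. Then $D$ consists of the traceless matrices with $Z_{jk}=0$ for $j-k>d$, and (H1) and (H2) follow. The space $\mathfrak g\cap\mathfrak q$ is the diagonal subalgebra, which lies in $[h_0,h_0]$. So (H) holds.

The case $d=1$ is the $n$-level ladder, for which brackets of length $n-1$ are needed to span $\mathfrak g$. Here the Goh condition cannot settle the matter. Take $n\ge5$, $A=0$, and $\tilde Q=I$. A short arc of a one-parameter subgroup generated by an element of $h_0$ in the upper left $2\times2$ block is optimal, being a shortest curve for the bi-invariant metric. Along it, the $(1,n)$ entry of $\Gamma_tC$ vanishes for all $C\in h_1$. This arc therefore has an abnormal multiplier satisfying the Goh condition.

Taking for $K$ the stabilizer of the initial wave function, or of the line through it, we obtain the problem of transfer between two given states, exactly or up to phase. For this problem, with band couplings and the energy cost, there are no strictly abnormal minimizers. This answers the question of Ref. 11 in that case; arbitrary coupling graphs are not covered.

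**Example 4.3.** Suppose that $\mathfrak g_{\mathbb C}=\bigoplus_{k\in\mathbb Z}\mathfrak g_k$ is a grading with

$$\overline{\mathfrak g_k}=\mathfrak g_{-k},\qquad\mathfrak g_0=[\mathfrak g_1,\mathfrak g_{-1}].$$

Let $h_0=\mathfrak g\cap(\mathfrak g_{-1}+\mathfrak g_1)$ and $A\in h_0+(\mathfrak g\cap\mathfrak g_0)$. Then (H) holds with $\mathfrak q=\bigoplus_{k\ge0}\mathfrak g_k$, since

$$D=\bigoplus_{k\ge-1}\mathfrak g_k,\qquad\mathfrak g\cap\mathfrak q=\mathfrak g\cap\mathfrak g_0\subset[h_0,h_0].$$

Such gradings arise from any nonempty set of simple roots of a simple real Lie algebra with a compact Cartan subalgebra. The algebra itself may be compact or not. The corresponding systems lift the canonical holomorphic distributions of flag manifolds and flag domains.

Condition (Ab) includes linear systems, viewed on the affine group as in Example 3.2 of Ref. 1. It also holds on the group of lower unitriangular matrices whenever $h_0$ is spanned by matrix units. Indeed, the unit $e_{jk}$, $j>k$, lies in the abelian ideal spanned by the $e_{j'k'}$ with $j'\ge j$ and $k'\le k$. This leads to a real counterpart of Example 4.2.

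**Theorem 4.2.** Let $G=SO(n)$, $A=0$, and $K=\{I\}$. Let $h_0$ consist of the skew-symmetric matrices with $U_{jk}=0$ for $|j-k|>d$. Then the conclusions of Theorem 4.1 hold for every $\tilde Q$ and every optimal control.

**Proof.** By Lemma 3.1, it suffices to prove (8) near each $t_0$. Restrict the problem to a short interval $[a,b]$ which is a neighborhood of $t_0$ in $[0,T]$. By right invariance, we may assume that $X_0(a)=I$.

Near $I$, write $X=RY$, with $R$ upper triangular and $Y$ lower unitriangular. The map $X\mapsto Y$ is an analytic local diffeomorphism from $SO(n)$ to the unitriangular group. Along a trajectory,

$$R^{-1}UR=R^{-1}\dot R+\dot YY^{-1}.$$

So $U'=\dot YY^{-1}$ is the strictly lower triangular part of $R^{-1}UR$. It lies in the span $h_0'$ of the $e_{jk}$ with $0<j-k\le d$. If $U'=0$, then $U$ is upper triangular and skew-symmetric, hence zero. By equality of dimensions, $U\mapsto U'$ is an isomorphism $h_0\to h_0'$, and it depends analytically on $Y$.

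The problem is thus locally equivalent to one for the system $\dot Y=U'Y$, which satisfies (Ab). The new cost is the integral of a quadratic form in $U'$ with coefficients analytic in $Y$, so it is Fréchet differentiable on $L^2$. Lemma 4.1 and Theorem 3.1 give (8) for the new problem.

Now (8) says that the first variation of the cost vanishes on every solution of the linearized system whose state component is zero at $a$ and $b$, and whose state and control components are zero outside $J$. This statement is preserved by the change of variables. Hence (8) holds for the original problem. ∎

**Corollary 4.1.** Under the hypotheses of Theorem 4.1 or 4.2, with $K=\{I\}$ and $T$ fixed, the endpoints of the optimal controls which admit an abnormal multiplier form a set of Haar measure zero in $G$.

**Proof.** Equations (1) and (3) determine a control and an endpoint as smooth functions of $M$, on an open subset of $\mathfrak g$. Every optimal control arises in this way. If it admits an abnormal multiplier, then $L$ is not onto. By the chain rule, its endpoint is a critical value of the map $M\mapsto X(T)$. Apply Sard's theorem. ∎

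## 5. Conclusions

Under Condition (H), first brackets are needed only in the directions of $\mathfrak g\cap\mathfrak q$. In the remaining directions, the complex structure supplies the required variations, however long the brackets involved. The Euler–Lagrange equation of Ref. 1 consequently describes all optimal controls for several families of systems of unbounded step, on compact as well as noncompact groups.

Conditions (H) and (Ab) are sufficient, and we do not claim that they are necessary. An exact algebraic characterization of normality is not obtained here. Theorem 3.2 reduces normality for further systems to the verification of flexibility, and $n$-level systems with arbitrary coupling graphs are a natural next case.
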